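# Does Noise Help When the Economy Is Unstable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yes, and it can deliver the best possible rate. Liao, Ma, Neuhierl and Shi proved that pseudo-OLS with many noise predictors attains the oracle forecast error in a factor model with i.i.d. idiosyncratic errors and strictly exogenous predictors. We remove both conditions, and assume neither mixing nor stationarity in their place. We determine the minimax forecast rates in the resulting model, with no logarithmic gaps, and attain them by combining a few noise levels. With $n$ observations, $p_0$ collected predictors and strong factors, the excess error improves from $1/n+1/\sqrt{p_0}$ to $1/n+1/p_0$. With weak factors, strict exogeneity and $p_0\asymp n$, oracle accuracy is possible exactly when the factor strength grows faster than $n^{1/3}$ if there is one factor, and faster than $n^{1/2}$ if there may be two or more.

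# 1 Introduction

Economic forecasts usually draw on many predictors that share a few latent factors. Liao, Ma, Neuhierl and Shi (2023), henceforth LMNS, showed that a forecaster can then gain by appending pure noise to her predictors and interpolating the data. Let $n$ be the sample size, $p$ the total number of predictors and $\psi$ the factor strength. Their Theorem 2 bounds the excess mean squared error (MSE) of pseudoinverse least squares (pseudo-OLS) by

$$O_P\Big(\frac{p}{n\psi}+\frac1n+\frac np\Big).\tag{1.1}$$

Thus the forecast is asymptotically as good as one based on the true factors whenever $n\ll p\ll n\psi$. With $p_0$ collected predictors and strong factors, $\psi\asymp p_0$, the best choice of $p$ in (1.1) gives $1/n+1/\sqrt{p_0}$.

That theorem requires idiosyncratic errors that are i.i.d. over series and dates, strictly exogenous predictors, and a forecast date that resembles the sample. Macroeconomic panels rarely comply. Sectoral shocks persist, respond to past outcomes, and may flare up just when the forecast is needed. LMNS leave weaker conditions to future work.

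We obtain three results. The first extends (1.1) to idiosyncratic errors with arbitrary dependence over time, and squares its bias term (Theorem 1). The errors of the collected predictors need only have a bounded second moment matrix at each date and satisfy an orthogonality condition with the factors. Past outcomes may feed back into future predictors.

The second is a faster forecast (Theorem 2). We add at least $n\psi$ noise variables, which is too many for pseudo-OLS to be consistent, and undo the resulting shrinkage with a small regression. With strong factors its excess MSE is $O_P(1/n+1/p_0)$, even under feedback.

The third is a matching lower bound for all forecasting methods and all factor strengths (Theorem 3). It gives the exact cost of feedback. It also shows that one factor is strictly easier than two. With two factors, no sample size makes oracle accuracy possible unless $\psi\gg\sqrt{p_0}$.

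Interpolation with independent observations is studied by Bartlett et al. (2020) and Tsigler and Bartlett (2023), and in factor models by Bunea et al. (2022). A later version of LMNS allows dependent factors and cross-sectional correlation, but keeps the idiosyncratic errors independent over time. Nakakita and Imaizumi (2022) treat stationary Gaussian predictors with an independent test point, and Carriero et al. (2026) bring such conditions to macroeconomic panels. Rates for principal components (PCA) and Ridge forecasts are given by Bai and Ng (2006), De Mol et al. (2008) and Boot and Keijsers (2025), under stationarity or weak dependence conditions. To our knowledge, the minimax rates without such conditions were not known.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. The letters $c,C$ denote positive constants that do not depend on $n$. We write $a\ll b$ for $a=o(b)$, $a\asymp b$ for $cb\le a\le Cb$, and "w.p.a.1" for "with probability approaching one".

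# 2 The Unstable Forecast Model

## 2.1 The Oracle Model

For $t=1,\dots,n+1$, the data generating process (DGP) is

$$y_t=\rho'f_t+\epsilon_t,\qquad X_t=\Lambda f_t+u_t,\qquad u_t=\begin{pmatrix}v_t\\ z_t\end{pmatrix}.\tag{2.1}$$

The number of factors $K=\dim(f_t)$ is bounded. The first $d$ idiosyncratic errors, $v_t$, may be unstable. The other $p-d$, collected in $z_t$, are independent over time. The economist observes $(X_t,y_t)_{t\le n}$ and $X_{n+1}$, and forecasts $y_{n+1}$.

Let $X,F,U,V,Z,Y,\epsilon$ stack the first $n$ dates in rows. A bar, as in $\bar V$, includes date $n+1$. The DGP may change with $n$, and $(\rho,\Lambda)$ are nonrandom.

**Assumption 1** (Factors)**.** *$\|\rho\|\le C$ and $c\psi I\preceq\Lambda'\Lambda\preceq C\psi I$. Moreover, $\mathbb E\|f_t\|^2\le C$ for all $t\le n+1$, and $F'F\succeq cnI$ w.p.a.1.*

**Assumption 2** (Idiosyncratic errors)**.** *(i) $\|\mathbb Ev_tv_t'\|\le C$ for all $t\le n+1$.*

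*(ii) $z_t=\Sigma^{1/2}\zeta_t$ with $cI\preceq\Sigma\preceq CI$. The entries $\zeta_{i,t}$ are i.i.d. with mean zero, variance one and fourth moment at most $C$. They are independent of $(\bar F,\bar V,\bar\epsilon)$.*

Part (i) concerns one date at a time. It places no restriction on how $v_1,\dots,v_{n+1}$ depend on each other.

**Assumption 3** (Exogeneity)**.** *One of the following holds.*

*(S) Strict exogeneity: $\mathbb E(\epsilon\epsilon'|\bar F,\bar V)\preceq CI_n$ and, if $d\ge1$, $\mathbb E(FF'|\bar V)\preceq CI_n$.*

*(W) Weak exogeneity: $\mathbb E(\epsilon_t|\mathcal G_t)=0$ and $\mathbb E(\epsilon_t^2|\mathcal G_t)\le C$, where $\mathcal G_t$ is generated by $(f_s,v_s)_{s\le t}$ and $(\epsilon_s)_{s<t}$. In addition, $\|V'F\|^2=O_P(nd)$.*

Both conditions on the factors hold if $f_t$ has mean zero and a bounded spectral density and is independent of $\bar V$. Condition (W) allows past errors to move future predictors. It also allows an intercept, provided $\|\sum_{t\le n}v_t\|^2=O_P(nd)$.

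Two cases are of particular interest.

**The independent case.** Here $d=0$. This includes the i.i.d. design of LMNS, with idiosyncratic errors independent of the other variables.

**Intentionally added noise.** The economist collects $d=p_0$ predictors $X_{I,t}$, with $\psi\le p_0$, and generates $z_t\sim N(0,I)$ herself. The last $p-p_0$ rows of $\Lambda$ are zero, and Assumption 2(ii) holds by construction.

## 2.2 The Working Model

The pseudo-OLS forecast is

$$\widehat y=X_{n+1}'\widehat\beta,\qquad\widehat\beta=(X'X)^+X'Y.$$

Let $\mathbb E_n$ denote expectation given all variables dated $t\le n$, including generated noise. We evaluate a forecast $\widetilde y$ by

$$\mathcal R(\widetilde y)=\mathbb E_n(\widetilde y-\rho'f_{n+1})^2.$$

If $\epsilon_{n+1}$ has mean zero and variance $\sigma^2$ given all other variables, the predictive MSE is $\sigma^2+\mathcal R(\widetilde y)$. Oracle accuracy therefore means $\mathcal R\to^P0$. LMNS condition on $X$ alone; with feedback it is natural to condition on the whole past.

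## 2.3 The Questions and Main Results

*Does added noise still deliver oracle accuracy? Could another method do better?*

Suppose it is known that $K\le J$, for a fixed integer $J$. Define

$$\kappa=\begin{cases}\max\{1,\sqrt{n/\psi}\},&J=1,\\ 1,&J\ge2,\end{cases}\qquad r_J=\frac1\psi+\frac{\kappa p_0}{n\psi}+\frac{p_0}{\kappa\psi^2},\qquad r_J^+=r_J+\frac{p_0^2}{n\psi^2}.\tag{2.2}$$

We prove that the minimax rate for forecasting from $p_0$ unstable predictors is $r_J$ under (S) and $r_J^+$ under (W). Up to constants, these rates are as follows.

| | One factor | Two or more factors |
|---|---|---|
| (S) | $\dfrac1\psi+\dfrac{p_0}{n\psi}+\dfrac{p_0}{\sqrt n\,\psi^{3/2}}$ | $\dfrac{p_0}{n\psi}+\dfrac{p_0}{\psi^2}$ |
| (W) | $\dfrac1\psi+\dfrac{p_0^2}{n\psi^2}$ | $\dfrac{p_0^2}{n\psi^2}+\dfrac{p_0}{\psi^2}$ |

With strong factors, all four are of order $1/n+1/p_0$.

## 2.4 Relation with the benign overfitting literature

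Several ingredients come from earlier work. Kobak et al. (2020) showed that random predictors act as a Ridge penalty, and we do not claim that noise is superior to Ridge. We split the Gram matrix into a factor part and a remainder, following Bartlett et al. (2020) and Tsigler and Bartlett (2023). The latter paper already gives the squared bias term for independent sub-Gaussian data. The new element in Theorem 1 is that the remainder may be badly conditioned and arbitrarily dependent on the new observation.

Combinations of Ridge estimators appear in Bach (2020) and Didisheim et al. (2022). Freeman (2025) studies inflating the interpolator, and estimating combination weights by regression goes back to Granger and Ramanathan (1984).

That persistent errors can mimic factors is the theme of Onatski and Wang (2021). Mikusheva and Sølvsten (2025) show that feedback biases OLS with many regressors. Our lower bounds use standard Bayesian and two-point arguments, applied to designs built for this model.

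# 3 The Blessing of white noise

## 3.1 Main result

Let $q=\operatorname{tr}\Sigma$, which is the number of noise variables when they are added intentionally. Define the shrunken factor coefficient

$$b=\big(F'F+q(\Lambda'\Lambda)^{-1}\big)^{-1}F'F\rho.\tag{3.1}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\psi\to\infty$ and $n+d\ll p$.*

*(i) Under (S),*

$$\mathbb E_n(\widehat y-b'f_{n+1})^2=O_P\Big(\frac1n+\frac1\psi+\frac{n+d}{p}+\frac{nd}{p\psi}\Big),$$

*and*

$$\mathcal R(\widehat y)=O_P\Big(\Big(\frac p{n\psi}\Big)^2+\frac1n+\frac{n+d}p+\frac{nd}{p\psi}\Big).$$

*(ii) Under (W), both bounds hold with the additional term $nd(n+d)/p^2$.*

## 3.2 Discussion

For $d=0$ the bound is $(p/n\psi)^2+1/n+n/p$ under either form of exogeneity. This sharpens (1.1). For $d>0$ the theorem prices the unstable predictors by their number alone. The condition $d\ll p$ cannot be dropped.

**Example 1** (Persistent noise hurts)**.** *Let all $p$ idiosyncratic errors be independent stationary Gaussian AR(1) series with coefficient $\varphi\neq0$ and unit innovation variance. Let $f_t$ and $\epsilon_t$ be i.i.d. standard normal, with all these processes independent. Suppose $n\ll p\ll n\psi$.*

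*Multiply the first observation by $\sqrt{1-\varphi^2}$, replace each later one by $(X_t,y_t)-\varphi(X_{t-1},y_{t-1})$, and mark the results with stars. This invertible transformation leaves $\widehat\beta$ unchanged (cf. Nakakita and Imaizumi, 2022). Its singular values lie in $[1-|\varphi|,1+|\varphi|]$, so the starred data satisfy Theorem 1(i) with $d=0$. Since $X_n'\widehat\beta=y_n$,*

$$\widehat y-\rho'f_{n+1}=\varphi\epsilon_n+\big(X_{n+1}^{*\prime}\widehat\beta-\rho'f^*_{n+1}\big).$$

*Hence $\mathcal R(\widehat y)=\varphi^2\epsilon_n^2+o_P(1)$, which does not vanish.*

Noise that is already in the data is therefore no substitute for generated noise.

## 3.3 How many noise variables?

**Corollary 1.** *Suppose noise is added intentionally and Assumptions 1–3 hold.*

*(i) Under (S), if $r_2\to0$, then $q=\lceil n\psi r_2^{1/3}\rceil$ gives $\mathcal R(\widehat y)=O_P(r_2^{2/3})$.*

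*(ii) Under (W), if $r_2^+\to0$, then $q=\lceil n\psi(r_2^+)^{1/4}\rceil$ gives $\mathcal R(\widehat y)=O_P((r_2^+)^{1/2})$.*

Indeed, $1/n\le r_2$ and $(n+p_0)/(n\psi)\le r_2$. Thus $n+p_0\ll q\asymp p$, and the rates follow by substitution in Theorem 1.

# 4 Combining noise levels

More noise reduces the remainder in Theorem 1 but pushes $b$ toward zero. This shrinkage affects only $K$ coordinates, so a regression of fixed dimension can undo it.

**Algorithm 1.** *Take $\kappa$ and $r_J$ from (2.2), and let $q_0=\lceil\kappa n\psi\rceil$.*

**Step 1 (adding noise).** *For $j=1,\dots,J$, append $jq_0$ columns of independent $N(0,1)$ variables to $X_I$ and compute pseudo-OLS. Let $\beta_j$ be $\kappa$ times the coefficient vector on $X_I$.*

**Step 2 (combining).** *With $M=(X_I\beta_1,\dots,X_I\beta_J)$, compute*

$$\widehat\alpha=(M'M+nr_JI)^{-1}M'Y.$$

**Step 3 (forecasting).** *Report $\widehat y^{\,c}=X_{I,n+1}'\sum_{j\le J}\widehat\alpha_j\beta_j$.*

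Discarding the coefficients on the noise in Step 1 is the denoising device of LMNS.

**Theorem 2.** *Suppose the collected predictors satisfy Assumptions 1, 2(i) and 3, with $K\le J$, $\psi\le p_0$ and $r_J\to0$. Then*

$$\mathcal R(\widehat y^{\,c})=O_P(r_J)\ \text{ under (S)},\qquad\mathcal R(\widehat y^{\,c})=O_P(r_J^+)\ \text{ under (W)}.$$

The algorithm is the same under (S) and (W). It needs an upper bound on $K$ and the order of $\psi$. For strong factors one simply takes $\psi=p_0$.

The upper bound $\Lambda'\Lambda\preceq C\psi I$ is used only when $J=1$. In Theorem 1, and in Theorem 2 with $J\ge2$, the factors may have different strengths, with $\psi$ the weakest.

# 5 No forecast can do better

A forecast now means any measurable function of $(X_I,Y,X_{I,n+1})$ and of independent random numbers. It may depend on $n,p_0,\psi$ and $J$.

**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. Let $n\ge6$, $p_0\ge3$ and $2\le\psi\le p_0$.*

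*(i) For every forecast $\widetilde y$, there is a DGP with $K\le J$ that satisfies Assumptions 1, 2(i) and (S) with absolute constants, and for which*

$$\mathbb P\big((\widetilde y-\rho'f_{n+1})^2\ge c_*\min\{1,r_J\}\big)\ge c_*.$$

*(ii) The same holds with (W) in place of (S) and $r_J^+$ in place of $r_J$.*

By the conditional Markov inequality, $\mathcal R=o_P(a_n)$ implies that the squared error is $o_P(a_n)$. So the rates in Theorem 2 cannot be improved, and we obtain the exact boundary of oracle accuracy.

**Corollary 2.** *In the setting of Theorem 3, some forecast attains oracle accuracy along every admissible sequence of DGPs if and only if $r_J\to0$ under (S), or $r_J^+\to0$ under (W). Under (S), this condition reads*

$$\psi\gg\max\Big\{1,\ \frac{p_0}n,\ \Big(\frac{p_0^2}n\Big)^{1/3}\Big\}\ \text{ if }J=1,\qquad\psi\gg\max\Big\{\frac{p_0}n,\ \sqrt{p_0}\Big\}\ \text{ if }J\ge2.$$

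*Under (W), one needs $\psi\gg p_0/\sqrt n$ in addition. For $J\ge2$, plain pseudo-OLS tuned as in Corollary 1 succeeds whenever any forecast does.*

The hardest designs contain a random idiosyncratic direction that flares up at the forecast date. The forecaster must then locate the span of the loadings very accurately. With one factor, the covariance between $X_t$ and $y_t$ reveals this span as $n$ grows. With two factors it reveals only one direction, and the other can be confused with the idiosyncratic one.

In all our designs $v_t$ has mean zero and is serially uncorrelated. Restricting autocovariances would therefore not improve the rates. Nor would a lower bound on $\operatorname{Cov}(v_t)$, because adding independent $N(0,I)$ errors only randomizes the data.

# 6 Conclusion

Adding white noise remains effective when the collected predictors are dependent, nonstationary and subject to feedback. Pseudo-OLS then attains oracle accuracy wherever this is possible in models with several factors, and a combination of noise levels attains the minimax rate for any bounded number of factors. The results concern rates in probability and do not identify optimal constants. Choosing $\psi$ from unstable data remains open.

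# A Proofs

We use two known results.

**Fact 1** (Oliveira, 2013, Theorem 3.1)**.** Let $x_1,\dots,x_k$ be i.i.d. in $\mathbb R^n$. Suppose $\mathbb Ex_1x_1'=I$ and, for some $h>1$, $\mathbb E(a'x_1)^4\le h^2\|a\|^4$ for all $a$. With probability at least $1-\delta$,

$$\frac1k\sum_ix_ix_i'\succeq\Big(1-7h\sqrt{\frac{n+2\log(2/\delta)}k}\Big)I.$$

**Fact 2** (Davidson and Szarek, 2001, Theorem II.13)**.** Consider a $k\times l$ standard Gaussian matrix with $k\ge l$. Its largest singular value exceeds $\sqrt k+\sqrt l+s$ with probability at most $e^{-s^2/2}$. Its smallest is below $\sqrt k-\sqrt l-s$ with probability at most $e^{-s^2/2}$.

If $W\ge0$ and $\mathbb EW=O(a)$, then both $W$ and $\mathbb E_nW$ are $O_P(a)$. We use this without comment, and we take sample-measurable factors outside $\mathbb E_n$.

## A.1 Proof of the forecast decomposition

Assume the conditions of Theorem 1, so that $q\asymp p$. Define

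$$D=(\Lambda'\Lambda)^{1/2},\quad B=\Lambda D^{-1},\quad\xi_t=B'u_t,\quad\Xi=UB,\quad P=I-BB'.$$

Then $B'B=I$ and $\mathbb E\|\xi_t\|^2\le C$. Under either (S) or (W),

$$\|F\|^2,\ \|\Xi\|^2,\ \|\epsilon\|^2,\ \|F'\epsilon\|^2,\ \|\Xi'\epsilon\|^2=O_P(n),\qquad\|V\|_F^2,\ \|V'\epsilon\|^2,\ \|V'F\|^2=O_P(nd).\tag{A.1}$$

To see this, note that $\mathbb E\|W'\epsilon\|^2\le C\,\mathbb E\|W\|_F^2$ for $W\in\{F,\Xi,V\}$. Under (S) this follows by conditioning on $(\bar F,\bar U)$. Under (W) it follows from the orthogonality of martingale differences, after adding $\bar Z$ to $\mathcal G_t$. The bound on $V'F$ is assumed in (W), and follows under (S) by conditioning on $\bar V$.

Set

$$\widetilde F=F+\Xi D^{-1},\qquad G=UPU'=VV'+ZZ'-\Xi\Xi'.$$

Since $XB=\widetilde FD$ and $XP=UP$, we have $XX'=\widetilde FD^2\widetilde F'+G$.

**Lemma 1.** *There is an event $\mathcal E$, determined by $U$, with $\mathbb P(\mathcal E)\to1$, on which*

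$$\|G^{-1}\|\le C/q,\qquad\|G^{-1}V\|^2\le C/q,\qquad\|V'G^{-1}V\|\le1.$$

*If $x$ is $\epsilon$ or a column of $F$, then*

$$\|qG^{-1}x-x\|^2=O_P\Big(\frac{n(n+d)}q\Big),\qquad\|V'G^{-1}x\|^2=O_P\Big(\frac{n(n+d)}{q^2}\Big).$$

*Proof.* Apply Fact 1 to the $p-d$ series $(\zeta_{i,t})_{t\le n}$. As $\Sigma\succeq cI$, it gives $ZZ'\succeq2c_0qI$ w.p.a.1 for some $c_0>0$. Also $\|\Xi\|^2=o_P(q)$. Hence

$$\mathcal E=\{ZZ'-\Xi\Xi'\succeq c_0qI\}$$

has probability tending to one. On $\mathcal E$ we have $G\succeq VV'+c_0qI$, which gives the first three bounds.

Write $G=qI+VV'+R$, where $R=ZZ'-qI-\Xi\Xi'$. The rows of $Z$ are independent and centered, so

$$\mathbb E(ZZ'-qI)^2=\big\{(n-1)\operatorname{tr}\Sigma^2+\operatorname{Var}(\|z_1\|^2)\big\}I\preceq CnqI.$$

Since $x$ is independent of $Z$, it follows that $\|Rx\|=O_P(n\sqrt q+n^{3/2})=O_P(n\sqrt q)$. Now

$$qG^{-1}x-x=-G^{-1}VV'x-G^{-1}Rx,$$

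whose norm is $O_P(\sqrt{nd/q}+n/\sqrt q)$. Multiplying the same identity by $V'$ gives, on $\mathcal E$,

$$q\|V'G^{-1}x\|\le2\|V'x\|+Cq^{-1/2}\|Rx\|=O_P(\sqrt{nd}+n).\qquad\square$$

Work on $\mathcal E$. Let $a=(XX')^{-1}Y$, so that $\widehat\beta=X'a$, and let $\widehat b=\Lambda'\widehat\beta=D^2\widetilde F'a$. Then $Y=\widetilde F\widehat b+Ga$, that is, $a=G^{-1}(Y-\widetilde F\widehat b)$. With $T=qG^{-1}\widetilde F$, substitution gives

$$(qD^{-2}+T'\widetilde F)\,\widehat b=T'Y,\qquad\widehat\beta=BD^{-1}\widehat b+PU'G^{-1}(Y-\widetilde F\widehat b).\tag{A.2}$$

Put $w=G^{-1}UPu_{n+1}$. Since $\widehat y=f_{n+1}'\widehat b+u_{n+1}'\widehat\beta$, we obtain

$$\widehat y=f_{n+1}'\widehat b+w'\epsilon+w'F(\rho-\widehat b)+(\xi_{n+1}-\Xi'w)'D^{-1}\widehat b.\tag{A.3}$$

## A.2 Proof of Theorem 1

### A.2.1 The factor coefficient

**Lemma 2.** *Let $\varrho=1/n+1/\psi+(n+d)/q$ and $\omega=n/(n+q\|\Lambda\|^{-2})\le1$. Then*

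$$\|b\|=O_P(\omega),\qquad\|\widehat b-b\|=O_P(\omega\sqrt\varrho).$$

*Proof.* The first claim follows from (3.1) and Assumption 1. For the second, Lemma 1 gives

$$\|T-F\|\le\|qG^{-1}F-F\|+q\|G^{-1}\|\|\Xi D^{-1}\|=O_P(\sqrt{n\varrho}).$$

Together with (A.1), this shows that $T'\epsilon$, $(T-F)'F$ and $F'F-T'\widetilde F$ all have norm $O_P(n\sqrt\varrho)$. By (3.1) and (A.2),

$$(qD^{-2}+T'\widetilde F)(\widehat b-b)=T'\epsilon+(T-F)'F\rho+(F'F-T'\widetilde F)b.$$

The matrix $T'\widetilde F$ is symmetric. Because $\varrho\to0$, it is at least $(cn/2)I$ w.p.a.1. The inverse of the matrix on the left therefore has norm $O_P(\omega/n)$. $\square$

### A.2.2 The idiosyncratic terms

Split $w=w_v+w_z$ according to $u_{n+1}=(v_{n+1}',0')'+(0',z_{n+1}')'$. The identity $(G^{-1}UP)(G^{-1}UP)'=G^{-1}$ shows that, on $\mathcal E$,

$$\mathbb E_nw_zw_z'\preceq\frac CqI,\qquad\|w_v\|^2\le\frac Cq\|v_{n+1}\|^2.\tag{A.4}$$

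Let $x$ be $\epsilon$ or a column of $F$. By (A.1) and (A.4),

$$\mathbb E_n(w_z'x)^2=O_P(n/q),\qquad\mathbb E_n\|\xi_{n+1}-\Xi'w\|^2=O_P(1+nd/q).\tag{A.5}$$

It remains to bound $w_v'x$, which is zero if $d=0$.

**Under (S).** Both $w_v$ and $\mathcal E$ are determined by $\bar U$, and $\mathbb E(xx'|\bar U)\preceq CI$. Hence $\mathbb E[1_{\mathcal E}(w_v'x)^2]\le C\,\mathbb E[1_{\mathcal E}\|w_v\|^2]\le Cd/q$, and so

$$\mathbb E_n(w_v'x)^2=O_P(d/q).\tag{A.6}$$

**Under (W).** Let $B_v$ consist of the first $d$ rows of $B$. Then

$$w_v'x=v_{n+1}'V'G^{-1}x-(B_v'v_{n+1})'\,\Xi'G^{-1}x.$$

Here $\mathbb E\|v_{n+1}\|^2\le Cd$, $\mathbb E\|B_v'v_{n+1}\|^2\le C$ and $\|\Xi'G^{-1}x\|=O_P(n/q)$. Lemma 1 gives

$$\mathbb E_n(w_v'x)^2=O_P\Big(\frac{nd(n+d)}{q^2}+\frac{n^2}{q^2}\Big).\tag{A.7}$$

Insert Lemma 2, (A.5), and either (A.6) or (A.7) into (A.3), and use $\|D^{-1}\|^2\le C/\psi$. This proves the bounds on $\mathbb E_n(\widehat y-b'f_{n+1})^2$.

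Finally,

$$\|b-\rho\|=\|(F'F+qD^{-2})^{-1}qD^{-2}\rho\|=O_P\Big(\frac p{n\psi}\Big),\qquad\frac1\psi\le\Big(\frac p{n\psi}\Big)^2+\Big(\frac np\Big)^2.$$

The bounds on $\mathcal R(\widehat y)$ follow. $\square$

## A.3 Proof of Theorem 2

Write $r=r_J$ and $\tau=nr$. Since $\psi\le p_0$, we have $\tau\ge1$. Let $r^*$ equal $r_J$ under (S) and $r_J^+$ under (W).

### A.3.1 One noise level

Fix $j$ and let $q=jq_0\asymp\kappa n\psi$. Then $\varrho=O(r)$, so Lemmas 1 and 2 apply with $d=p_0$. Moreover $\kappa\omega=O(1)$. This is trivial if $\kappa=1$, and otherwise follows from $\|\Lambda\|^2\le C\psi$. Writing $b_j,\widehat b_j$ for $b,\widehat b$ at this noise level, we get

$$\kappa\|\widehat b_j\|=O_P(1),\qquad\kappa\|\widehat b_j-b_j\|=O_P(\sqrt r).\tag{A.8}$$

**Lemma 3.** *We have*

$$X_I\beta_j=\kappa F\widehat b_j+E_j,\qquad X_{I,n+1}'\beta_j=\kappa f_{n+1}'\widehat b_j+e_j,$$

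*where $\|E_j\|^2=O_P(\tau)$, $|\epsilon'E_j|=O_P(\tau)$ and $\mathbb E_ne_j^2=O_P(r^*)$.*

*Proof.* The noise rows of $B$ vanish. With $N=V(I-B_vB_v')$ and $A=ZZ'$, we thus have $G=NN'+A$. By Fact 2, $qI/2\preceq A\preceq2qI$ w.p.a.1. Define

$$m=\kappa D^{-1}\widehat b_j,\qquad h=\epsilon+F(\rho-\widehat b_j),\qquad\gamma_1=\kappa N'G^{-1}h,\qquad\gamma_2=N'G^{-1}\Xi m.$$

Then $\|m\|^2=O_P(1/\psi)$, and (A.2) gives $\beta_j=B_vm+\gamma_1-\gamma_2$. Both $\gamma_1$ and $\gamma_2$ are orthogonal to $B_v$. Hence

$$E_j=\Xi m+N(\gamma_1-\gamma_2),\qquad e_j=\xi_{n+1}'m+v_{n+1}'(\gamma_1-\gamma_2).$$

**Bounding $\gamma_1$ and $\gamma_2$.** For any $x\in\mathbb R^n$, the vector $\gamma=N'G^{-1}x$ solves $(I+N'A^{-1}N)\gamma=N'A^{-1}x$. Multiply by $\gamma'$ and apply the Cauchy–Schwarz inequality in two ways to get

$$\|\gamma\|^2+\|A^{-1/2}N\gamma\|^2\le\min\{\|N'A^{-1}x\|^2,\ x'A^{-1}x\}.\tag{A.9}$$

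Now let $x$ be $\epsilon$ or a column of $F$. The matrix $A$ is orthogonally invariant and independent of $(V,x)$. So the component of $A^{-1}x$ orthogonal to $x$ has a direction $o$ that, given $(V,x)$, is uniform on the unit sphere of $x^\perp$. Therefore $\mathbb E(\|N'o\|^2|V,x)\le\|V\|_F^2/(n-1)$, and by (A.1),

$$\|N'A^{-1}x\|^2\le2\|A^{-1}\|^2\big(\|V'x\|^2+\|x\|^2\|N'o\|^2\big)=O_P(np_0/q^2).$$

The same bound holds for $h$, a combination of these vectors with $O_P(1)$ coefficients. Using the first bound in (A.9) for $\gamma_1$ and the second for $\gamma_2$,

$$q\|\gamma_1\|^2+\|N\gamma_1\|^2=O_P\Big(\frac{\kappa p_0}\psi\Big),\qquad q\|\gamma_2\|^2+\|N\gamma_2\|^2=O_P\Big(\frac n\psi\Big).\tag{A.10}$$

**In sample.** Both right sides in (A.10) are $O_P(\tau)$, as is $\|\Xi m\|^2$. Thus $\|E_j\|^2=O_P(\tau)$. Also

$$|\epsilon'E_j|\le\|\Xi'\epsilon\|\|m\|+\|V'\epsilon\|\|\gamma_1-\gamma_2\|=O_P\big(\sqrt{n/\psi}+\sqrt{np_0\tau/q}\big)=O_P(\tau),$$

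because $n/\psi\le\tau$, $np_0/q\le\tau$ and $\tau\ge1$.

**Out of sample.** We have $\mathbb E_n(\xi_{n+1}'m)^2=O_P(1/\psi)$. By (A.10) and the Cauchy–Schwarz inequality,

$$\mathbb E_n(v_{n+1}'\gamma_2)^2=O_P\Big(\frac{p_0}{\kappa\psi^2}\Big),\qquad\mathbb E_n(v_{n+1}'\gamma_1)^2=O_P\Big(\frac{p_0^2}{n\psi^2}\Big).$$

This settles (W). Under (S), use $v_{n+1}'\gamma_1=\kappa w_v'h$ and (A.6). The last bound then improves to $O_P(\kappa^2p_0/q)=O_P(\kappa p_0/(n\psi))$. $\square$

### A.3.2 Weights that remove the shrinkage

We claim that, w.p.a.1, there is $\alpha^*\in\mathbb R^J$ with

$$\sum_j\alpha_j^*\,\kappa b_j=\rho,\qquad\|\alpha^*\|=O_P(1).\tag{A.11}$$

Let $Q=q_0(F'F)^{-1}D^{-2}$. Then $b_j=(I+jQ)^{-1}\rho$ and $\|Q\|=O_P(\kappa)$. If $J=1$, then $Q$ is a scalar, and $\alpha^*=(1+Q)/\kappa$ works.

If $J\ge2$, then $\kappa=1$. As a product of two positive definite matrices, $Q$ is diagonalizable, with positive eigenvalues $\mu_1,\dots,\mu_K=O_P(1)$. Partial fractions give

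$$\frac{K!\prod_{k\le K}(x-\mu_k)}{\prod_{j\le K}(1+jx)}=1-\sum_{j\le K}\frac{\alpha_j^*}{1+jx},\qquad\alpha_j^*=-\frac{K!\prod_{k\le K}(-1/j-\mu_k)}{\prod_{i\le K,\,i\ne j}(1-i/j)}=O_P(1).$$

The left side vanishes at every $\mu_k$, so $\sum_{j\le K}\alpha_j^*(I+jQ)^{-1}=I$. Setting $\alpha_j^*=0$ for $j>K$ proves (A.11).

### A.3.3 The estimated weights

Let $\Gamma=\kappa(\widehat b_1,\dots,\widehat b_J)$ and $E=(E_1,\dots,E_J)$, so that $M=F\Gamma+E$. By (A.8) and (A.11), $\|\Gamma\alpha^*-\rho\|^2=O_P(r)$. Hence

$$Y=M\alpha^*+\eta+\epsilon,\qquad\eta=F(\rho-\Gamma\alpha^*)-E\alpha^*,\qquad\|\eta\|^2=O_P(\tau).$$

Put $\delta=\widehat\alpha-\alpha^*$ and $\ell^2=\|M\delta\|^2+\tau\|\delta\|^2$. The normal equations give

$$\ell^2=\eta'M\delta+\epsilon'F\Gamma\delta+\epsilon'E\delta-\tau\alpha^{*\prime}\delta.\tag{A.12}$$

By Lemma 3, w.p.a.1,

$$\sqrt{cn}\,\|\Gamma\delta\|\le\|F\Gamma\delta\|\le\|M\delta\|+\|E\|\|\delta\|\le O_P(1)\,\ell.$$

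By (A.1), the second term of (A.12) is therefore at most $O_P(1)\ell$. Each of the other three is at most $O_P(\sqrt\tau)\ell$. So $\ell=O_P(\sqrt\tau)$, which yields

$$\|\widehat\alpha\|=O_P(1),\qquad\|\Gamma\widehat\alpha-\rho\|^2=O_P(r).$$

Finally,

$$\widehat y^{\,c}-\rho'f_{n+1}=f_{n+1}'(\Gamma\widehat\alpha-\rho)+\sum_j\widehat\alpha_je_j.$$

Since $\Gamma$ and $\widehat\alpha$ are sample-measurable, Lemma 3 gives $\mathcal R(\widehat y^{\,c})=O_P(r^*)$. $\square$

## A.4 Proof of Theorem 3

Here $X_t$ denotes the $p_0$ collected predictors. It suffices to prove the bound separately for each term in the table of Section 2.3, truncated at one, and then take the largest.

Each design draws some parameters from a prior. If a forecast fails with a given probability under the prior, it fails with at least that probability for some parameter value. We therefore check the assumptions conditionally on the parameters.

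In every design the $\epsilon_t$ are i.i.d. $N(0,1)$, and the in-sample factors are i.i.d. standard normal and independent of $V$. Except in Section A.4.3, $\bar F$, $\bar V$ and $\bar\epsilon$ are mutually independent, so both (S) and (W) hold. A *Haar frame* is a uniformly distributed matrix with $p_0$ rows and orthonormal columns.

We use three elementary facts.

**(a)** If the target is conditionally normal with standard deviation $s$, every forecast misses it by at least $s/2$ with conditional probability at least $0.6$.

**(b)** For an absolute $c_1>0$, $\mathbb P(\chi_k^2\ge c_1k)\ge0.95$ for all $k\ge1$. This follows from the Chernoff bound $\mathbb P(\chi_k^2\le xk)\le(ex)^{k/2}$ for $0<x<1$.

**(c)** Suppose the target is an observed quantity plus $\delta$, where $|\delta|$ is known and the two signs are equally likely. If the two laws of the data have Kullback–Leibler divergence at most $1/2$, every forecast misses by at least $|\delta|$ with probability at least $1/4$. Indeed, a smaller error identifies the sign, while the total variation distance is at most $1/2$ by Pinsker's inequality.

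### A.4.1 The term $1/\psi$

Let $K=1$, $\rho=1$ and $\|\Lambda\|^2=\psi$. Let $f_t$ and $v_t$ be i.i.d. standard normal. Given the data, $f_{n+1}$ is normal with variance $1/(1+\psi)$. Apply (a).

### A.4.2 The term $p_0/(n\psi)$

Let $k=\min\{n,\lfloor p_0/\psi\rfloor\}$, so that $1\le k\le p_0/2$. Draw independently a Haar frame $O$ with $k+1$ columns, a vector $\vartheta\sim N(0,I_k/n)$, and $g_t=(g_{0,t},h_t')'\sim N(0,I_{k+1})$. With $\theta=(1,\vartheta')'$, set

$$X_t=\sqrt\psi\,Og_t,\qquad y_t=\theta'g_t+\epsilon_t.$$

Writing $e=\theta/\|\theta\|$, this is model (2.1) with $K=1$ and

$$\rho=\|\theta\|,\quad\Lambda=\sqrt\psi\,Oe,\quad f_t=e'g_t,\quad v_t=\sqrt\psi\,O(I-ee')g_t.\tag{A.13}$$

The parameters are $(\vartheta,\Lambda)$. Given these and $g_t$, the direction of $v_t$ is uniform in $\Lambda^\perp$. Hence

$$\|\mathbb E(v_tv_t'|\vartheta,\Lambda)\|\le\frac{\psi\,\mathbb E(\|g_t\|^2|\vartheta)}{p_0-1},\tag{A.14}$$

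which is at most $4$. All assumptions thus hold on the event $\|\vartheta\|^2\le25k/n$, whose prior probability is at least $0.96$.

Reveal $O$ to the forecaster, and let $H$ have rows $h_1',\dots,h_n'$. The posterior of $\vartheta$ is $N(\widehat\vartheta,\Omega)$, where $\Omega=(nI+H'H)^{-1}$. By Fact 2, $\Omega\succeq I/(10n)$ with probability at least $1-e^{-n/2}\ge0.95$.

The target $\theta'g_{n+1}$ has posterior variance $h_{n+1}'\Omega h_{n+1}$. By (b), this is at least $c_1k/(10n)$ with probability at least $0.9$. By (a), with probability at least $0.54-0.04$, the parameters are admissible and the squared error is at least

$$\frac{c_1k}{40n}\ge\frac{c_1}{80}\min\Big\{1,\frac{p_0}{n\psi}\Big\}.$$

### A.4.3 The feedback term $p_0^2/(n\psi^2)$

Keep the previous design for $t\le n$. Let

$$\Delta=\vartheta-\widehat\vartheta=\Omega(n\vartheta-H'\epsilon),\qquad a=\min\{\sqrt n,\ n/k\},$$

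and let $\iota$ be an independent random sign. In (A.13), replace $g_{n+1}$ by $a(0,\iota\Delta')'$.

Since $\|\Omega\|\le1/n$, on the event $\|\vartheta\|^2\le25k/n$ we have

$$\mathbb E(\|\Delta\|^2|\vartheta)\le2\|\vartheta\|^2+2k/n\le52k/n.$$

The vector $g_{n+1}$ is still independent of $O$, so (A.14) applies and is at most $104$. Also

$$\mathbb E(f_{n+1}^2|\vartheta,\Lambda)\le a^2\|\vartheta\|^2\,\mathbb E(\|\Delta\|^2|\vartheta)\le1300.$$

Only date $n+1$ responds to earlier errors, so Assumptions 1, 2(i) and (W) hold.

Given $O$ and the observed sample, $\Delta\sim N(0,\Omega)$ is symmetric. Hence $\iota$ is independent of $O$, the observed sample and $\widetilde\Delta=\iota\Delta$, which together determine the data. The target is

$$\theta'g_{n+1}=a\,\widehat\vartheta'\widetilde\Delta+\iota\,a\|\widetilde\Delta\|^2.$$

Every forecast therefore misses by at least $a\|\Delta\|^2$ with conditional probability at least $1/2$. As before, $\|\Delta\|^2\ge c_1k/(10n)$ with probability at least $0.9$. With probability at least $0.45-0.04$, the parameters are admissible and the squared error is at least

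$$\frac{c_1^2}{100}\min\Big\{\frac{k^2}n,1\Big\}\ge\frac{c_1^2}{400}\min\Big\{\frac{p_0^2}{n\psi^2},1\Big\}.$$

### A.4.4 The one-factor term $p_0/(\sqrt n\,\psi^{3/2})$

Let $L=(n\psi)^{1/4}$. We may assume $L^2\le p_0$, since otherwise this term is smaller than $1/\psi$. Draw a Haar frame $(o_1,o_2)$ and independent standard normals $f_t,h_t$. With equal probabilities let

$$s=\pm\tfrac18\min\{1/L,\ \sqrt{\psi/p_0}\},\qquad\bar s=\sqrt{1-s^2}.$$

Set $\rho=1$ and

$$\Lambda=\sqrt\psi(\bar so_1+so_2),\qquad\nu=-so_1+\bar so_2,\qquad v_t=Lh_to_2+\sqrt{p_0}\,\nu\,1\{t=n+1\}.$$

Given the parameters $(\Lambda,s)$, the vector $\nu$ is uniform on the unit sphere of $\Lambda^\perp$, so $\mathbb E\nu\nu'\preceq2I/p_0$. Since $o_2=s\Lambda/\sqrt\psi+\bar s\nu$,

$$\|\mathbb Ev_tv_t'\|\le3(L^2s^2+2L^2/p_0+2)\le13.$$

Reveal $(o_1,o_2)$ and define

$$\delta=\frac s{\bar s}\sqrt{\frac{p_0}\psi},\qquad f_t^*=f_t-\delta\,1\{t=n+1\},\qquad h_t^*=h_t+\frac{s\sqrt\psi}Lf_t^*.$$

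Then

$$o_1'X_t=\bar s\sqrt\psi f_t^*,\qquad o_2'X_t=Lh_t^*+\frac{\sqrt{p_0}}{\bar s}\,1\{t=n+1\}.$$

The data are thus equivalent to $(f_t^*,h_t^*)_{t\le n+1}$ and $\epsilon$, through a map that does not involve the sign of $s$. By the chain rule, the divergence between the two signs is

$$2\delta^2+\frac{2s^2\psi}{L^2}(n+1+\delta^2)\le\frac2{63}+\frac3{32}<\frac12.$$

The target is $f_{n+1}^*+\delta$, and $\delta^2\ge\frac1{64}\min\{p_0/(\sqrt n\,\psi^{3/2}),1\}$. Apply (c).

### A.4.5 The two-factor term $p_0/\psi^2$

Draw a Haar frame $(o_1,o_2,o_3)$ and independent $g_t\sim N(0,I_3)$. With equal probabilities let

$$s=\pm\tfrac18\min\{\psi^{-1/2},\ \sqrt{\psi/p_0}\},\qquad\bar s=\sqrt{1-s^2}.$$

Set $\rho=(1,0)'$ and

$$\Lambda=\sqrt\psi\,(o_1+o_2,\ \bar so_2+so_3),\qquad f_t=(g_{1,t},\ \bar sg_{2,t}+sg_{3,t})'.$$

The eigenvalues of $\Lambda'\Lambda/\psi$ lie in $[1/3,3]$. Let $h_t=-sg_{2,t}+\bar sg_{3,t}$, which is independent of $f_t$, and set

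$$\nu=s(o_1-o_2)+\bar so_3,\qquad v_t=\sqrt\psi\,h_t(\nu-so_1)+\sqrt{p_0}\,\nu\,1\{t=n+1\}.$$

Direct calculation gives $\Lambda'\nu=0$ and $\|\nu\|^2=1+s^2$. Given the parameters $(\Lambda,s)$, the direction of $\nu$ is uniform in $\Lambda^\perp$, so $\mathbb E\nu\nu'\preceq4I/p_0$. Hence

$$\|\mathbb Ev_tv_t'\|\le3(4\psi/p_0+\psi s^2+4)\le25.$$

Put $\delta=s\sqrt{p_0/\psi}$ and $g_t^*=g_t+\delta(1,-2,0)'\,1\{t=n+1\}$. Substitution gives

$$X_t=\sqrt\psi\,\big\{(o_1+o_2)g_{1,t}^*+o_2g_{2,t}^*+o_3g_{3,t}^*\big\}+\bar s\sqrt{p_0}\,o_3\,1\{t=n+1\},$$

and $y_t=g_{1,t}^*+\epsilon_t$ for $t\le n$. After the frame is revealed, the sign of $s$ affects the data only through the mean of $g_{n+1}^*$. The divergence is therefore $10\delta^2\le10/64$, whatever the value of $n$.

The target is $g_{1,n+1}^*-\delta$, and $\delta^2=\frac1{64}\min\{p_0/\psi^2,1\}$. Apply (c). $\square$
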